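\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\x}{\mathbf{x}}

\title{Tight L0-norm Certified Robustness of Top-\emph{k} Predictions\\ via Vote Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized ablation defends a classifier against $\ell_0$-norm perturbations by letting it vote on random subsets of the features. Jia, Wang, Cao, Liu, and Gong derived a certified radius for its top-$k$ predictions, and showed that the radius is tight for $k=1$ and within one of tight for $k>1$. Their proof uses the Neyman-Pearson Lemma and a long construction with rounding errors. We prove both results by counting votes. The certificate follows from one chain of inequalities. The worst-case classifier comes from one assignment of whole votes, which works for all $k$. The shorter proof also closes the gap: under the same convention on ties, the radius is exactly tight for every $k$.
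\end{abstract}

\section{Introduction}

An $\ell_0$-norm attacker may overwrite a bounded number of features of an input. \emph{Randomized ablation} \citep{levine} limits the damage by showing a base classifier only a small random subset of the features, which usually avoids the overwritten ones. Labels are then ranked by how often the base classifier outputs them. When the $k$ best labels are returned, one wants a \emph{certified radius}: a number of features that can be changed without pushing a given label $l$ out of the top $k$.

\citet{jia22} obtained such a radius $r_l$ from bounds on the label probabilities (their Theorem~1). They also showed that these bounds cannot certify a radius above $r_l+\mathbb{I}(k\neq1)$ (their Theorem~2). The two statements together are their main result. The proof takes several pages, most of them spent on tightness, and the authors attribute the gap of one to the discreteness of the space of ablated inputs.

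\para{Our work} We regard each subset of features as a voter, and observe that the attacker controls a known number $m$ of voters. For the certificate, we use that a \emph{group} of labels can gain or lose at most $m$ votes in total. For tightness, we take $m$ votes from $l$ and use them to raise $k$ other labels to the number of votes that $l$ has left. The failure of the certificate says precisely that $m$ votes suffice. Since the target is an integer, nothing has to be rounded.

Several ingredients come from earlier work. Comparing the clean and perturbed inputs on the same subset is the argument of \citet{levine}. Averaging over the $t$ weakest of $k$ labels is due to \citet{jia20}. The integer bounds, and the idea of placing the votes of $l$ where the attacker can remove them, are from \citet{jia22}. Weighing the cost of a tie against the attacker's budget is the principle of the patch certificate of \citet{zhou}. What we add is the observation that the formula of \citet{jia22} is exactly such a comparison, and the short proof and sharper result that follow from it.

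We make three contributions:
\begin{itemize}
\item We give a short, self-contained proof of both theorems of \citet{jia22}.
\item We show that their radius is exactly tight for all $k$, with one hypothesis fewer.
\item We extend exact tightness to the variant of the radius that they compute in practice.
\end{itemize}

\section{Theoretical Results}

\subsection{Viewing randomized ablation as voting}

Let $f$ be a deterministic base classifier with labels $\{1,\dots,c\}$, and let $\x$ be an input with $d$ features. Fix $1\le e\le d$ and $1\le k<c$. For a set $S$ of $e$ features, the \emph{ablated input} $\x_S$ agrees with $\x$ on $S$ and takes a special value elsewhere. There are $N=\binom de$ such sets. We say that $S$ \emph{votes} for $f(\x_S)$ on $\x$. If label $j$ receives $v_j$ votes, its label probability is $p_j=v_j/N$. The smoothed classifier returns the set $g_k(\x)$ of the $k$ labels with the most votes.

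For a perturbed input $\x'=\x+\delta$, we write $v'_j$ for the number of votes for $j$ on $\x'$. A set $S$ is \emph{touched} if it contains a perturbed feature. When $\|\delta\|_0=r$, the number of touched sets is
\[
m(r)=N-\binom{d-r}{e},
\]
which is nondecreasing in $r$. An untouched set has $\x_S=\x'_S$, so it casts the same vote on both inputs.

\subsection{Deriving the certified radius and its tightness}

\para{Derivation goal} Fix a label $l$ and call the other labels \emph{rivals}. We say that $l$ is \emph{safe} at $\x'$ if fewer than $k$ rivals $j$ have $v'_j\ge v'_l$. Equivalently, $l\in g_k(\x')$ however ties are broken. If $l$ is not safe, then it is outside the top $k$ or its membership depends on a tie. \citet{jia22} also count both outcomes as a successful attack.

\para{Defining the radius} We are given bounds $p_l\ge\underline{p_l}$ and $p_j\le\overline p_j$ for $j\ne l$, all in $[0,1]$. Since vote counts are integers, these bounds are equivalent to
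\begin{equation}\label{eq:bounds}
v_l\ge L:=\lceil N\underline{p_l}\rceil,\qquad v_j\le u_j:=\lfloor N\overline p_j\rfloor\quad(j\ne l).
\end{equation}
Let $a_1,\dots,a_k$ be $k$ rivals with the largest upper bounds, ordered so that $u_{a_1}\le\dots\le u_{a_k}$, and put $U_t=u_{a_1}+\dots+u_{a_t}$. The radius $r_l$ is the largest $r\in\{0,\dots,d\}$ such that
\begin{equation}\label{eq:radius}
L-m(r)>\min_{1\le t\le k}\frac{U_t+m(r)}{t},
\end{equation}
provided that such an $r$ exists. Dividing by $N$ gives the constraint in Equation~(6) of \citet{jia22}, so this is their radius.

\begin{theorem}[Certified Radius; \citealp{jia22}]\label{thm:cert}
If $f$ satisfies~\eqref{eq:bounds} and $\|\delta\|_0\le r_l$, then $l$ is safe at $\x+\delta$. In particular, $l\in g_k(\x+\delta)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:cert}.
\end{proof}

For tightness we work in the same model as \citet{jia22}, in which \emph{ablations are distinct}: the $N$ inputs $\x_S$ and the inputs $\x'_S$ with $S$ touched are all different. This is automatic when the special value is a separate symbol, and more generally when no feature of $\x$ or $\x'$ equals it. \citet{jia22} use this property implicitly when they compute the sizes and probabilities of their regions, and their tightness theorem is false without it (see Section~\ref{sec:examples}). Theorem~\ref{thm:cert} does not need it.

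\begin{theorem}[Exact Tightness]\label{thm:tight}
Suppose that $L+U_k\le N\le L+\sum_{j\ne l}u_j$. For every perturbation $\delta$ with $\|\delta\|_0>r_l$ and distinct ablations, there is a base classifier $f^*$ that satisfies~\eqref{eq:bounds} and for which $l$ is not safe at $\x+\delta$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:tight}.
\end{proof}

\para{Comparing with \citet{jia22}} Their tightness theorem assumes the same two inequalities, divided by $N$. It also assumes $\binom{d-r_l-2}{e-1}\ge1$, and it covers only $\|\delta\|_0>r_l+\mathbb I(k\ne1)$. It is therefore a special case of Theorem~\ref{thm:tight}.

To prove the certificate, they establish a Neyman-Pearson Lemma, construct regions of prescribed probability, and apply the lemma twice. We need neither the lemma nor the regions. To prove tightness, they treat $k=1$ and $k>1$ separately. For $k>1$, they locate the minimizing index in~\eqref{eq:radius}, compare it with its two neighbors, and try to raise the rivals to the \emph{right} side of~\eqref{eq:radius}. That level is in general a fraction. They round it, and absorb the error using Pascal's rule and one more perturbed feature. We raise the rivals only to the \emph{left} side of~\eqref{eq:radius}, which is an integer. This choice removes all of those steps, and the gap with them.

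\para{Comparing with \citet{levine} and \citet{zhou}} \citet{levine} show that the probability of a single label moves by at most $m(r)/N$. Their reasoning applies unchanged to a group of labels, which is all that top-$k$ certification requires. \citet{zhou} know the vote of every ablation and compute a tie cost for each patch location. In our setting only bounds on the totals are known, and tightness requires building a classifier that obeys them.

\para{Computing $r_l$ in practice} The rivals have at most $N-L$ votes altogether. For this reason, \citet{jia22} replace $U_t$ by $\min(U_t,N-L)$ in~\eqref{eq:radius} in their experiments. Let $\tilde r_l$ be the resulting radius. The replacement has an effect only when $L+U_k>N$, a case that their tightness theorem excludes. The case does occur: the common estimate $\overline p_j=1-\underline{p_l}$ gives $u_j=N-L$, so $L+U_k>N$ whenever $k>1$ and $L<N$. Our argument covers it with a small change.

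\begin{theorem}[Exact Tightness of the Radius Used in Practice]\label{thm:practice}
Theorems~\ref{thm:cert} and~\ref{thm:tight} hold with $\tilde r_l$ in place of $r_l$, and the hypothesis $L+U_k\le N$ can then be dropped.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:practice}.
\end{proof}

The other hypothesis, $N\le L+\sum_{j\ne l}u_j$, is only a normalization. The upper bounds already force $v_l\ge N-\sum_{j\ne l}u_j$, so a smaller $L$ can be raised to this value without changing which classifiers satisfy~\eqref{eq:bounds}.

\section{Examples}\label{sec:examples}

Our radii are those evaluated by \citet{jia22}, so we report no new experiments. We give two small examples instead. Both have $e=1$, so that $N=d$ and $m(r)=r$.

\para{Closing the gap} Take $d=10$, $c=3$, $k=2$, $L=7$, and $(u_{a_1},u_{a_2})=(1,2)$. Then $r_l=3$, and the earlier tightness theorem applies from five perturbed features on. At $r=4$, the right side of~\eqref{eq:radius} is $3.5$ and the left side is $3$. The attacker takes four votes from $l$, and three of them suffice to bring both rivals to $3$. Hence four features already make $l$ unsafe. The example also shows that ties must be counted in Theorem~\ref{thm:tight}: beating $l$ strictly with both rivals would take at least $3+4+4>N$ votes.

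\para{Impact of distinctness} Take $d=8$, $c=2$, $k=1$, $L=6$, and $u_{a_1}=2$. Then $r_l=1$, and all the numerical hypotheses of \citet{jia22} hold. If every feature of $\x$ equals the special value, then all $\x_S$ coincide, and~\eqref{eq:bounds} forces $v_l=8$. After two features are perturbed, $l$ still has at least six votes and is safe. So neither their tightness theorem nor ours holds if ablations may coincide arbitrarily.

\section{Related Work}

\para{Certificates from randomized smoothing} \citet{cohen} used the Neyman-Pearson Lemma to obtain a tight $\ell_2$-norm radius for top-1 predictions under Gaussian noise. \citet{jia20} extended it to top-$k$ predictions, and \citet{jia22} carried that approach over to ablation. We know of no other proof of their two theorems for $k>1$. \citet{scholten} recover the top-1 certificate of \citet{levine} as a special case of hierarchical smoothing. \citet{rose} prove tightness for subsampling against poisoning attacks, also under a distinctness condition.

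\para{Certificates from vote counting} For ensembles trained on disjoint sets of features, \citet{hammoudeh} compute a tight top-$k$ certificate by a greedy transfer of votes. For patch attacks, \citet{zhou} certify a label when the smallest tie cost exceeds the attack budget. Both methods start from exactly known votes. Inequality~\eqref{eq:cost} below is the analogue of the tie-cost comparison for the bounds~\eqref{eq:bounds}.

\section{Conclusion}

The top-$k$ certificate for randomized ablation asks whether the votes that an attacker takes from a label suffice to bring $k$ rivals level with it. Read in this way, both the certificate and its tightness have short counting proofs, and the radius is exactly tight for every $k$.

\appendix

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

Let $m=m(r_l)$. At most $m$ sets are touched, so the total number of votes for any group of labels changes by at most $m$. In particular, $v'_l\ge L-m$.

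Suppose that $k$ rivals each have at least $v'_l$ votes on $\x'$. For $1\le t\le k$, let $T$ consist of the $t$ of them with the smallest bounds $u_j$. The $i$th smallest bound among any $k$ rivals is at most $u_{a_i}$, so $\sum_{j\in T}u_j\le U_t$. Hence
\[
t(L-m)\;\le\;\sum_{j\in T}v'_j\;\le\;\sum_{j\in T}v_j+m\;\le\;U_t+m .
\]
This holds for every $t$, which contradicts~\eqref{eq:radius} at $r=r_l$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Let $m=m(\|\delta\|_0)$ and $z=L-m$. Since $\|\delta\|_0>r_l$, inequality~\eqref{eq:radius} fails, that is, $tz-U_t\le m$ for all $1\le t\le k$. It follows that
\begin{equation}\label{eq:cost}
\sum_{i=1}^k\max(z-u_{a_i},0)\le m,
\end{equation}
because the positive terms come first, so the sum is either $0$ or one of the numbers $tz-U_t$.

\para{Assigning votes on $\x$} List the $N$ sets with the $m$ touched ones first. Going down the list, define $f^*(\x_S)$ so that the first $L$ sets vote for $l$, the next $u_{a_1}$ for $a_1$, and so on through $a_k$. Share the remaining sets among the other rivals, giving at most $u_j$ to rival $j$. The two assumed inequalities make this possible, and~\eqref{eq:bounds} holds.

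\para{Assigning votes on $\x'$} The untouched sets keep their votes. Since ablations are distinct, the $m$ values $f^*(\x'_S)$ with $S$ touched are still free. We give all of them to rivals, and define $f^*$ arbitrarily on all other inputs.

If $z<0$, every set that voted for $l$ is touched. Then $v'_l=0$, so $l$ is not safe. If $z\ge0$, every touched set voted for $l$. Then $v'_l=z$, and each $a_i$ keeps its $u_{a_i}$ votes. By~\eqref{eq:cost}, the $m$ free votes suffice to bring each of $a_1,\dots,a_k$ to at least $z$ votes. With this choice, $l$ is not safe. \qed

\para{Remark on ties} Although their theorem allows ties, the proof of \citet{jia22} for $k>1$ avoids them in its main case. Our construction does so too. Suppose that $z\ge0$, $\|\delta\|_0\ge r_l+2$, and $\binom{d-r_l-2}{e-1}\ge1$. Put $m_0=m(r_l+1)$, so that $m-m_0\ge\binom{d-r_l-2}{e-1}\ge1$. By~\eqref{eq:cost} at radius $r_l+1$, at most $m_0$ free votes bring every $a_i$ to at least $L-m_0>z$ votes.

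\section{Proof of Theorem~\ref{thm:practice}}\label{app:practice}

In Appendix~\ref{app:cert} we also have $\sum_{j\in T}v_j\le N-L$. The same chain of inequalities therefore certifies $\tilde r_l$.

Now let $\|\delta\|_0>\tilde r_l$, and define $m$, $z$, and the list of sets as in Appendix~\ref{app:tight}. We have $tz-\min(U_t,N-L)\le m$ for all $t$. This gives both~\eqref{eq:cost} and
\begin{equation}\label{eq:total}
kz-(N-L)\le m .
\end{equation}
Let the first $L$ sets vote for $l$ on $\x$. Since $N-L\le\sum_{j\ne l}u_j$, any partial assignment of the other sets to rivals that respects the bounds $u_j$ can be completed within those bounds. If $z<0$, take any such complete assignment and give the free votes on $\x'$ to rivals. Then $v'_l=0$, so $l$ is not safe.

If $z\ge0$, the other $N-L$ sets are untouched. Give $\min(u_{a_i},z)$ of them to $a_i$ for $i=1,\dots,k$, one set at a time, stopping if the list runs out. Then complete the assignment. The number of further votes needed to bring all of $a_1,\dots,a_k$ to at least $z$ equals the left side of~\eqref{eq:total} if the list ran out, and is at most the left side of~\eqref{eq:cost} otherwise. In both cases the $m$ free votes on $\x'$ suffice. Giving any surplus to $a_1$ leaves $v'_l=z$, so $l$ is not safe. \qed

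\end{document}
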